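# SMALLEST SETS OF WEIGHTS FOR NECESSARY CONDITIONS IN MULTIOBJECTIVE DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary conditions of Bellaassali and Jourani for multiobjective control of a differential inclusion involve a weight vector taken from a cone attached to the preference. We determine how far this cone can be reduced when the objective is Lipschitzian and the endpoint constraint lies in a $C^1$ manifold of dimension at most $d$. The preference is assumed to be regular, with a pointed cone consisting of Fréchet normals, as in the Pareto case. A closed subset of a base of the cone suffices if and only if it has the same image as the base under every linear map into $\mathbb R^d$. Every other closed subset fails for a $C^1$ problem with dynamics $|\dot x|\le1$. For Pareto problems with $m$ objectives, we then seek the shortest problem-independent list of groups of $d+1$ objectives such that some group always supports a weight. For fixed $d$, its length is $\frac{2}{d+1}\binom md+O(m^{d-1/2})$.

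**Key words.** multiobjective optimal control, preference, limiting subdifferential, opaque set, Carathéodory's theorem

**AMS subject classifications.** 49K21, 49J52, 90C29, 52A35

## 1. Introduction

We study the weights in the necessary conditions for the problem

$$
\text{(P)}\qquad \min f(x(a),x(b)),\qquad (x(a),x(b))\in S,\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b].
$$

Here $f:\mathbb R^{2n}\to\mathbb R^m$, and its values are compared by a preference $\prec$. The set $S$ is closed, and $F$ has closed values and is measurable in $t$.

In [19], Zhu obtained Hamiltonian conditions for such problems. In [5], Bellaassali and Jourani extended Ioffe's Euler–Lagrange conditions [12] to (P). Their transversality condition contains the limiting subdifferential $\partial\langle w,f\rangle$, where the weight $w$ belongs to a cone $\tilde N$ determined by the preference. Other problems with general preferences are treated in [10], [14], and [15].

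The cone $\tilde N$ takes no account of the number of endpoint variables. Yet $S$ always lies in a manifold of dimension $d\le 2n$, and one can take $d=n$ if the initial state is fixed, whereas $m$ may be arbitrarily large. We ask which subsets of $\tilde N$ contain a weight for *every* problem with a given $d$.

Theorem 3.1 answers this question for closed sets of normalized weights, provided that $\tilde N$ is pointed and consists of Fréchet normals. Let $Q$ be a base of the cone. A closed set $W\subset Q$ suffices exactly when it meets every affine subspace of codimension at most $d$ that meets $Q$. In the plane, such sets are called opaque [3].

With Clarke's generalized gradient, sufficiency would be immediate. Each generalized gradient of $\langle w,f\rangle$ has the form $A^Tw$, with $A$ in the generalized Jacobian [9], and one can vary $w$ while keeping $A$ and $A^Tw$ fixed. This argument fails for the limiting subdifferential used in [5]. We replace it by the alternative in Proposition 4.1.

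Theorem 3.2 concerns the Pareto preference. For smooth or convex programs in $d$ variables, reduction to subproblems with $d+1$ objectives is classical; see [11] and [18]. There are $\binom m{d+1}$ such subproblems, and we determine asymptotically how many are needed for (P). By Theorem 3.1, this means finding the smallest family $\mathcal F$ of $(d+1)$-subsets of $\{1,\dots,m\}$ such that

$$
\operatorname{co}\{v_1,\dots,v_m\}=\bigcup_{I\in\mathcal F}\operatorname{co}\{v_i:i\in I\}\qquad\text{for all }v_1,\dots,v_m\in\mathbb R^d. \tag{1}
$$

The sets containing a fixed index satisfy (1). More generally, it follows from Newman and Rabinovich [16, Claim 2.2 and Theorem 5] that every spanning hypertree over $\mathbb Z_2$ does. All these families have $\binom{m-1}{d}$ members, and we know of no smaller earlier bound. Spanning trees and their higher-dimensional analogues also underlie the constrained colorful Carathéodory theorems of [6] and [7].

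If the $v_i$ are restricted to the vertices of one simplex, (1) becomes a problem about partitions. This was studied by Sterboul and by Arocha, Bracho, and Neumann-Lara [1], and solved asymptotically by Bujtás and Tuza [8]. The partition condition is strictly weaker than (1): the five triples of consecutive vertices of a regular pentagon satisfy it but miss the center. We show that the counting lower bound for partitions is nevertheless asymptotically attained by an explicit family satisfying (1). For fixed $d$, this improves $\binom{m-1}{d}$ by the optimal asymptotic factor $(d+1)/2$.

Section 2 collects the tools. Section 3 states the theorems and gives examples. The proofs occupy sections 4 and 5, and three elementary facts about simplices are proved in the appendix.

## 2. Background

We write $\mathbb B$ for the closed unit ball and $\mathcal H^d$ for Hausdorff measure, normalized to agree with Lebesgue measure on $\mathbb R^d$. The Fréchet normal cone to a closed set $C$ at $c\in C$ is

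$$
\hat N(C;c)=\{\zeta:\ \langle\zeta,x-c\rangle\le o(|x-c|)\ \text{ for }x\in C\}.
$$

The limiting cone $N(C;c)$ consists of the limits of Fréchet normals at points of $C$ tending to $c$. The limiting subdifferential is denoted by $\partial$, and the corresponding coderivative by $D^*$.

For locally Lipschitzian functions we use the sum rule $\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$ and the chain rule [17, Theorem 10.49]

$$
\partial(\psi\circ g)(x)\subset\bigcup_{w\in\partial\psi(g(x))}\partial\langle w,g\rangle(x). \tag{2}
$$

If $g$ has Lipschitz constant $L$ near $x$, the sum rule gives $\partial\langle w',g\rangle(x)\subset\partial\langle w,g\rangle(x)+L|w-w'|\mathbb B$. Consequently $(x,w)\mapsto\partial\langle w,g\rangle(x)$ has closed graph.

A *limiting Jacobian* of $g$ at $x$ is a limit $A$ of derivatives $\nabla g(x_k)$ with $x_k\to x$. It satisfies

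$$
A^Tw\in\partial\langle w,g\rangle(x)\qquad\text{for all }w. \tag{3}
$$

**LEMMA 2.1.** *Suppose that, near $c\in S$, the set $S$ lies in a $C^1$ submanifold $\Sigma$. If $\zeta\in N(S;c)$ and $\nu$ is orthogonal to $\Sigma$ at $c$, then $\zeta+\nu\in N(S;c)$.*

*Proof.* Take $c_k\to c$ and $\zeta_k\in\hat N(S;c_k)$ with $\zeta_k\to\zeta$. Choose $\nu_k\to\nu$ orthogonal to $\Sigma$ at $c_k$. Then $\zeta_k+\nu_k\in\hat N(S;c_k)$. ∎

Let $Q\subset\mathbb R^m$ be compact and convex, and let $d\ge1$. We call $W\subset Q$ *$d$-opaque* if

$$
T(W)=T(Q)\qquad\text{for every linear map }T:\mathbb R^m\to\mathbb R^d.
$$

Such a set is also $d'$-opaque for $1\le d'\le d$. We count $Q$ itself among its exposed faces.

**LEMMA 2.2.** *A closed $d$-opaque set $W$ contains every face of $Q$ of dimension at most $d-1$.*

*Proof.* First let $G$ be such a face, exposed by a vector $u$. Choose a linear map $T':\mathbb R^m\to\mathbb R^{d-1}$ that is injective on $G$, and put $T=(\langle u,\cdot\rangle,T')$. Each $w\in G$ is the only point of $Q$ with image $Tw$, so $w\in W$.

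By Asplund's theorem [2], every point of a face of dimension at most $d-1$ is a limit of points of exposed faces of dimension at most $d-1$. Since $W$ is closed, the result follows. ∎

We finally recall the result of [5]. Put $\mathcal L(r)=\{s:s\prec r\}$. An irreflexive preference is *regular* if $s\in\operatorname{cl}\mathcal L(s)$ for all $s$, and $\operatorname{cl}\mathcal L(r)\subset\mathcal L(s)$ whenever $r\prec s$. Set

$$
\tilde N(r)=\limsup_{y,y'\to r}N(\operatorname{cl}\mathcal L(y);y').
$$

A feasible arc $z$ is a *local solution* if no feasible arc in some $W^{1,1}$ neighborhood of $z$ has a preferred value. The mapping $F$ is *sub-Lipschitzian* at $z$ if there are $\beta,\varepsilon>0$ and an integrable function $k$ such that

$$
\operatorname{dist}(y,F(t,x))-\operatorname{dist}(y,F(t,x'))\le(k(t)+\beta R)|x-x'|
$$

for almost all $t$, all $R>0$, all $x,x'\in z(t)+\varepsilon\mathbb B$, and all $y\in\dot z(t)+R\mathbb B$.

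Write $c=(z(a),z(b))$. We call $w\ne0$ a *weight* for $z$ if there are $\lambda\ge0$ and $p\in W^{1,1}$, not both zero, such that

$$
\dot p(t)\in\operatorname{co}D^*F(t,z(t),\dot z(t))(-p(t))\quad\text{a.e.}, \tag{4}
$$

$$
(p(a),-p(b))\in\lambda\,\partial\langle w,f\rangle(c)+N(S;c), \tag{5}
$$

$$
\langle p(t),\dot z(t)\rangle=\sup_{v\in F(t,z(t))}\langle p(t),v\rangle\quad\text{a.e.} \tag{6}
$$

Positive multiples of weights are weights.

**THEOREM 2.1** ([5, Theorem 3.1]). *Let $\prec$ be regular and let $z$ be a local solution of* (P). *If $F$ is sub-Lipschitzian at $z$ and $f$ is Lipschitzian near $c$, then $z$ has a weight in $\tilde N(f(c))$.*

We have made explicit the Lipschitz assumption on $f$, which is used in the proof in [5].

## 3. The main results

Fix a regular preference and a value $r\in\mathbb R^m$. We assume:

**(H)** The cone $\tilde N(r)$ contains no line and equals $\hat N(\operatorname{cl}\mathcal L(r);r)$.

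The cone is then closed and convex. It is nonzero, by Theorem 2.1 applied to a constant objective. Choose $e$ with $\langle w,e\rangle>0$ on $\tilde N(r)\setminus\{0\}$, and form the compact convex base

$$
Q=\{w\in\tilde N(r):\langle w,e\rangle=1\}.
$$

**DEFINITION 3.1.** *A set $W\subset Q$ is $d$-admissible if it contains a weight for every local solution $z$ of every problem* (P), *in any state dimension, such that*

- *$F$ is sub-Lipschitzian at $z$, $f$ is Lipschitzian near $c$, and $f(c)=r$;*
- *near $c$, the set $S$ lies in a $C^1$ submanifold whose dimension is between $1$ and $d$.*

**THEOREM 3.1.** *Let $\prec$ be regular and satisfy* (H), *let $d\ge1$, and let $W\subset Q$ be closed. Then $W$ is $d$-admissible if and only if it is $d$-opaque.*

*If $W$ is not $d$-opaque, there is a $C^1$ mapping $f:\mathbb R^d\to\mathbb R^m$ with $f(0)=r$ such that $z=0$ is a local solution of*

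$$
\min f(x(1)),\qquad x(0)=0,\qquad |\dot x(t)|\le1\ \text{ a.e. }t\in[0,1], \tag{7}
$$

*and has no weight in $W$.*

In particular, no weight can be discarded when $d\ge\dim Q$. When $d<\dim Q$, the relative boundary of $Q$ already suffices.

*Example 1 (cones and utility functions).* Let $K$ be a closed convex pointed cone with nonempty interior. Define $s\prec r$ either by $s-r\in K\setminus\{0\}$ or by $s-r\in\operatorname{int}K$. Both preferences are regular and satisfy (H), and $\tilde N(r)$ is the polar cone $K^0$.

Theorem 3.1 also applies to a locally Lipschitzian utility $u$ without local minima, if $u$ is Clarke regular at $r$ and $0\notin\partial u(r)$. Indeed, [5, Lemma 3.1] gives $\tilde N(r)=\mathbb R_+\partial u(r)$, and $\partial u(r)$ is a compact convex set of Fréchet subgradients.

For the Pareto and weak Pareto preferences, $K=\mathbb R^m_-$, and we take for $Q$ the standard simplex $\Delta$. Let $\Delta_I$ be its face of vectors supported in $I$. A weight in $\Delta_I$ gives conditions (4)–(6) for the subproblem with objectives $f_i$, $i\in I$. Denote by $\tau(m,d)$ the least size of a family $\mathcal F$ of $(d+1)$-sets for which $\bigcup_{I\in\mathcal F}\Delta_I$ is $d$-admissible.

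**THEOREM 3.2.** *Consider the Pareto or weak Pareto preference, and let $m>d\ge1$.*

(i) *There is a constant $C_d$, depending only on $d$, such that*

$$
\frac{m-d}{m-d+1}\cdot\frac{2}{d+1}\binom md\ \le\ \tau(m,d)\ \le\ \frac{2}{d+1}\binom md+C_d\,m^{d-1/2}.
$$

(ii) *Every closed $d$-admissible set $W\subset\Delta$, whether or not it is a union of faces, satisfies*

$$
\mathcal H^d(W)\ge\frac{1}{d!\,(d+1)^d}\binom md.
$$

Thus groups of at most $d$ objectives never suffice. For fixed $d$, the infimum of $\mathcal H^d(W)$ over closed admissible sets has order $m^d$.

*Example 2 (matrix-valued objectives).* Let $f$ take values in the real symmetric matrices of order $k$, and let $K$ be the negative semidefinite cone. We may take for $Q$ the positive semidefinite matrices of trace one.

**COROLLARY 3.1.** *In Example 2, let $1\le\rho\le k-2$. The matrices in $Q$ of rank at most $\rho$ form a $d$-admissible set if and only if $d+1\le\binom{\rho+2}{2}$.*

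*Proof.* Barvinok's theorem [4] states, for these $\rho$, that a nonempty bounded section of the positive semidefinite cone by an affine subspace of codimension at most $\binom{\rho+2}{2}$ contains a matrix of rank at most $\rho$. A fiber of $T$ in $Q$ is defined by $d+1$ equations, including the trace. Hence the inequality implies $d$-opacity.

If the inequality fails, the matrices in $Q$ supported in the leading block of order $\rho+1$ form a face of dimension at most $d-1$. This face contains matrices of rank $\rho+1$, so Lemma 2.2 excludes opacity. Theorem 3.1 completes the proof. ∎

For instance, weights of rank one suffice when $d=2$ and $k\ge3$. A reduction to faces of dimension at most $d$ would give only rank two.

*Example 3 (the Lipschitz assumption).* Take the Pareto preference, $d=1$, and $m\ge3$. Choose distinct exponents $\alpha_1,\dots,\alpha_{m-1}\in(0,1)$, as close to $1$ as desired. With $e_j$ the coordinate vectors, use in (7) the objective

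$$
f(v)=\sum_{j=1}^{m-1}\operatorname{sgn}(v)|v|^{\alpha_j}(e_j-e_m).
$$

Its components sum to zero, so $z=0$ is a solution. Condition (6) forces $p=0$, and hence $\lambda>0$. Unless all $w_j$ are equal, the derivative of $\langle w,f\rangle$ tends to $+\infty$ or to $-\infty$ as $v\to0$, and $\partial\langle w,f\rangle(0)$ is empty. The barycenter is therefore the only weight in $\Delta$, although the relative boundary of $\Delta$ is $1$-opaque. So Theorem 3.1, with conditions (4)–(6), does not extend to Hölder objectives.

## 4. Proof of Theorem 3.1

Sufficiency rests on the following alternative. Its proof translates a test function and measures the set of contact points, as in Jensen's lemma [13].

**PROPOSITION 4.1.** *Let $g:\mathbb R^d\to\mathbb R^m$ be Lipschitzian near $\bar x$, with $d\ge1$. Let $Q\subset\mathbb R^m$ be compact and convex, let $\xi\in\mathbb R^d$, and suppose that*

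$$
M=\{w\in Q:\xi\in\partial\langle w,g\rangle(\bar x)\}
$$

*is nonempty. Then at least one of the following holds:*

(a) *$M$ meets a face of $Q$ of dimension at most $d-1$;*

(b) *some limiting Jacobian $A$ of $g$ at $\bar x$ satisfies $\emptyset\ne\{w\in Q:A^Tw=\xi\}\subset M$.*

*Consequently $M$ meets every closed $d$-opaque subset of $Q$.*

*Proof.* Let $G$ be a face of least dimension that meets $M$, and take $w_0\in G\cap M$. Assume that (a) fails, so that $\dim G\ge d$.

The relative boundary $\operatorname{rbd}G$ is compact. It is a union of smaller faces, so it misses $M$. By the closed graph property, there is $\eta>0$ such that $g$ is Lipschitzian around $\bar x+\eta\mathbb B$ and

$$
\operatorname{dist}(\xi,\partial\langle w,g\rangle(x))>\eta\qquad\text{for }w\in\operatorname{rbd}G,\quad |x-\bar x|\le\eta. \tag{8}
$$

Let $E=\operatorname{span}(G-w_0)$, let $P$ be the orthogonal projection onto $E$, and put

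$$
\psi(v)=\max_{w\in G}\langle w,v\rangle,\qquad R=\max_{w\in G}|w-w_0|>0.
$$

Then $0\le\psi(v)-\langle w_0,v\rangle\le R|v|$. The set $\partial\psi(v)$ consists of the maximizers in the definition of $\psi(v)$. Hence

$$
Pv\ne0\quad\Longrightarrow\quad\partial\psi(v)\subset\operatorname{rbd}G. \tag{9}
$$

Fix $0<\varepsilon\le\eta/2$. Since $\xi$ is a limit of Fréchet subgradients of $\langle w_0,g\rangle$, there are $x_0\in\bar x+\varepsilon\mathbb B$ and $\delta\in(0,\varepsilon)$ such that

$$
\langle w_0,g(x)-g(x_0)\rangle-\langle\xi,x-x_0\rangle\ge-\varepsilon|x-x_0|\qquad\text{on }U=x_0+\delta\mathbb B.
$$

For $y\in E$ with $|y|<\varepsilon\delta/R$, let $x_y$ minimize over $U$ the function

$$
\varphi_y(x)=\psi(g(x)-g(x_0)-y)+\langle w_0,y\rangle-\langle\xi,x-x_0\rangle+2\varepsilon|x-x_0|.
$$

We have $\varphi_y(x)\ge\varepsilon|x-x_0|$ and $\varphi_y(x_0)\le R|y|<\varepsilon\delta$. Thus $x_y$ is interior to $U$.

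Put $v_y=g(x_y)-g(x_0)-y$. The sum rule and (2) give $w\in\partial\psi(v_y)$ with

$$
\operatorname{dist}(\xi,\partial\langle w,g\rangle(x_y))\le2\varepsilon.
$$

By (8), $w\notin\operatorname{rbd}G$. By (9), $Pv_y=0$, that is,

$$
y=P(g(x_y)-g(x_0)). \tag{10}
$$

Let $Z$ be the set of points of $U$ where $g$ is not differentiable. It is Lebesgue null by Rademacher's theorem, so its Lipschitz image $P(g(Z)-g(x_0))$ is $\mathcal H^d$-null. Since $\dim E\ge d$, we can choose $y$ as above outside this image. By (10), the derivative $A_\varepsilon=\nabla g(x_y)$ exists.

The convex function

$$
\chi(h)=\psi(v_y+A_\varepsilon h)-\langle\xi,h\rangle+2\varepsilon|h|
$$

satisfies $\chi(h)\ge\chi(0)-o(|h|)$, by the minimality of $x_y$. It therefore attains its minimum at $0$. Convex subdifferential calculus yields $w_\varepsilon\in G$ with $|A_\varepsilon^Tw_\varepsilon-\xi|\le2\varepsilon$.

The pairs $(A_\varepsilon,w_\varepsilon)$ are bounded, and $|x_y-\bar x|\le2\varepsilon$. Letting $\varepsilon\to0$ along a suitable sequence gives a limiting Jacobian $A$ and a point $w\in G$ with $A^Tw=\xi$. Together with (3), this proves (b).

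The last assertion follows from Lemma 2.2 in case (a), and from opacity with $T=A^T$ in case (b). ∎

**Part 1 (opaque sets are admissible).** Let $W$ be closed and $d$-opaque. Take a problem and a local solution as in Definition 3.1, with $S$ locally contained in a manifold $\Sigma$ of dimension $d'\le d$.

*Step 1 (application of Theorem 2.1).* A chart for $\Sigma$ provides $C^1$ maps $\iota$ and $\kappa$, defined near $0\in\mathbb R^{d'}$ and near $c\in\mathbb R^{2n}$, respectively, such that $\iota$ parametrizes $\Sigma$ and

$$
\iota(0)=c,\qquad\kappa\circ\iota=\mathrm{id},\qquad\iota\circ\kappa=\mathrm{id}\ \text{ on }\Sigma\text{ near }c.
$$

Put $g=f\circ\iota$. Since $g\circ\kappa=f$ on $S$ near $c$, the arc $z$ remains a local solution when $f$ is replaced near $c$ by $g\circ\kappa$.

Theorem 2.1 and the chain rule give $w_0\in Q$, $\xi\in\partial\langle w_0,g\rangle(0)$, $\zeta\in N(S;c)$, and $(\lambda,p)\ne0$ with $\lambda\ge0$, satisfying (4), (6), and

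$$
(p(a),-p(b))=\lambda\nabla\kappa(c)^T\xi+\zeta.
$$

*Step 2 (change of weight).* By Proposition 4.1 in dimension $d'$, there is $w\in W$ with $\xi\in\partial\langle w,g\rangle(0)$. The chain rule gives $\xi'\in\partial\langle w,f\rangle(c)$ with $\xi=\nabla\iota(0)^T\xi'$.

The vector $\nu=\nabla\kappa(c)^T\xi-\xi'$ is annihilated by $\nabla\iota(0)^T$, so it is orthogonal to $\Sigma$ at $c$. By Lemma 2.1,

$$
(p(a),-p(b))=\lambda\xi'+(\zeta+\lambda\nu)\in\lambda\,\partial\langle w,f\rangle(c)+N(S;c).
$$

Thus $w$ is a weight for the original problem.

**Part 2 (counterexamples for all other sets).** Suppose that $Tw_0\notin T(W)$ for some $w_0\in Q$ and some linear map $T:\mathbb R^m\to\mathbb R^d$.

*Step 1 (construction of the objective).* Define $A:\mathbb R^d\to\mathbb R^m$ by

$$
A^Tw=Tw-\langle w,e\rangle Tw_0.
$$

Then $A^Tw_0=0$, while $A^Tw\ne0$ for every $w\in W$.

By (H), $w_0$ is a Fréchet normal to $\operatorname{cl}\mathcal L(r)$ at $r$. Hence there is a bounded nondecreasing function $\mu\ge0$ on $[0,\infty)$, with $\mu(t)\to\mu(0)=0$ as $t\downarrow0$, such that

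$$
\langle w_0,s-r\rangle\le|s-r|\,\mu(|s-r|)\qquad\text{for }s\in\mathcal L(r).
$$

The function $\omega(t)=t+\int_1^2\mu(st)\,ds$ is continuous and nondecreasing. It vanishes at $0$ and exceeds $\mu(t)$ for $t>0$. Put $C=\|A\|+1$ and

$$
\theta(v)=\int_0^{2C|v|}\omega(t)\,dt,\qquad f(v)=r+Av+\theta(v)e.
$$

Then $f$ is $C^1$, with $f(0)=r$ and $\nabla f(0)=A$.

*Step 2 (optimality and weights).* For small $v\ne0$ we have $|f(v)-r|\le C|v|$. Therefore

$$
\langle w_0,f(v)-r\rangle=\theta(v)\ge C|v|\,\omega(C|v|)>|f(v)-r|\,\mu(|f(v)-r|),
$$

so $f(v)\notin\mathcal L(r)$. Also $f(0)\notin\mathcal L(r)$, by irreflexivity. Hence $z=0$ is a local solution of (7), whose endpoint set $S=\{0\}\times\mathbb R^d$ has dimension $d$.

Let $w$ be a weight for $z$. Condition (6) reads $0=|p(t)|$, so $p=0$ and $\lambda>0$. Since $N(S;0)=\mathbb R^d\times\{0\}$, condition (5) gives $A^Tw=0$. Thus $w\notin W$. ∎

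*Remark 4.1.* Part 2 does not use (4). No change in the adjoint inclusion can therefore make a nonopaque set sufficient, as long as (5), (6), and $(\lambda,p)\ne0$ are retained.

## 5. Proof of Theorem 3.2

A linear map $T:\mathbb R^m\to\mathbb R^d$ is specified by the points $v_i=Te_i$, and $T(\Delta_I)=\operatorname{co}\{v_i:i\in I\}$. By Theorem 3.1, $\tau(m,d)$ is the least size of a family satisfying (1).

**Part 1 (lower bounds).**

*Step 1 (number of faces).* We use the double count known from the partition problem [1], [8]. Let $\mathcal F$ satisfy (1). For a $(d-1)$-set $J$, form the graph on the remaining $m-d+1$ indices in which $i$ and $j$ are adjacent when $J\cup\{i,j\}\in\mathcal F$.

Split its vertices into nonempty sets $X$ and $Y$. Send the individual elements of $J$, the set $X$, and the set $Y$ to the $d+1$ vertices of a simplex. A member of $\mathcal F$ covering the barycenter must contain $J$ and meet both $X$ and $Y$. So the graph is connected and has at least $m-d$ edges. Summing over $J$ gives

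$$
\binom{d+1}{2}|\mathcal F|\ge(m-d)\binom m{d-1},
$$

which is the lower bound in (i).

*Step 2 (measure).* Let $W$ be closed and $d$-admissible, hence $d$-opaque. For each $d$-set $J$, put

$$
W_J=\{w\in W:w_j>1/(d+1)\text{ for all }j\in J\}.
$$

These Borel sets are disjoint, because a point of $\Delta$ has at most $d$ coordinates exceeding $1/(d+1)$. By opacity, projection onto the coordinates in $J$ maps $W_J$ onto

$$
\Big\{t\in\mathbb R^d:\ t_j>1/(d+1)\text{ for all }j,\ \ \sum_jt_j\le1\Big\}.
$$

This set has volume $1/(d!\,(d+1)^d)$. Projection does not increase $\mathcal H^d$, so summing over $J$ proves (ii).

**Part 2 (the upper bound).** Selecting sets by the residue of their sum is a standard device in covering problems. The point here is that, after a small correction, two consecutive residues cover every geometric configuration.

*Step 1 (construction).* Put $q=m-1$ and $\ell=\lceil\sqrt q\,\rceil$. Identify the index set with $\mathbb Z_q\cup\{*\}$. For $J\subset\mathbb Z_q$, let $s(J)\in\mathbb Z_q$ be the sum of its elements.

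Call the multiples of $\ell$ in $\{0,\dots,q-1\}$ *markers*. There are at most $\ell$ of them. Deleting them splits $\{0,\dots,q-1\}$ into intervals, called *blocks*, each with fewer than $\ell$ elements. Since $0$ is a marker, two cyclically adjacent nonmarkers lie in the same block.

A $d$-set $J=\{j_1,\dots,j_d\}\subset\mathbb Z_q$ is *exceptional* if it contains a marker, or if two entries of the list

$$
j_1,\dots,j_d,\ -s(J)
$$

are at cyclic distance at most $\ell$. Define $\mathcal F=\mathcal F_0\cup\mathcal F_1$, where

$$
\mathcal F_0=\{I\subset\mathbb Z_q:|I|=d+1,\ s(I)\in\{0,1\}\},\qquad
\mathcal F_1=\{J\cup\{*\}:J\text{ exceptional}\}.
$$

Every $d$-set lies in at most two members of $\mathcal F_0$. Hence $|\mathcal F_0|\le\frac2{d+1}\binom qd$.

For an exceptional set, one of the $2d+\binom d2$ forms

$$
j_\alpha,\qquad j_\alpha-j_\beta\ \ (\alpha<\beta),\qquad j_\alpha+j_1+\dots+j_d
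$$

takes a value in a prescribed set of at most $2\ell+1$ residues. In each form, some variable has coefficient $1$ or $2$. So each value is taken by at most $2q^{d-1}$ tuples, and $|\mathcal F_1|\le C_dm^{d-1/2}$. It remains to prove (1).

*Step 2 (general position).* Consider the data $(v_1,\dots,v_m,w)$, with $w\in\Delta$, for which $\sum w_iv_i$ belongs to the right side of (1). They form a closed set, so it suffices to treat a dense set of data.

Perturb the points so that any $d+1$ are affinely independent. Then perturb $w$ so that $\sum w_iv_i$ lies on no hyperplane spanned by $d$ of them. After a translation, we may assume that

$$
0\in\operatorname{co}\{v_1,\dots,v_m\},\qquad\text{and any }d\text{ of the }v_i\text{ are linearly independent}. \tag{11}
$$

Call a $(d+1)$-set $I$ *full* if $0\in\operatorname{co}\{v_i:i\in I\}$, and put

$$
\mathcal G=\{J\subset\mathbb Z_q:|J|=d,\ J\cup\{*\}\text{ is full}\}.
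$$

The *sign* of an ordered full set $(i_0,\dots,i_d)$ is the sign of the determinant with columns $(1,v_{i_0}),\dots,(1,v_{i_d})$. The appendix proves three facts.

- **(F1)** If $I$ is full and $y\notin I$, replacing a suitable element of $I$ by $y$ gives a full set.
- **(F2)** Signs are nonzero. Two ordered full sets that differ in exactly one position have the same sign.
- **(F3)** Any $J,J'\in\mathcal G$ are joined by a chain of members of $\mathcal G$ contained in $J\cup J'$, each obtained from the preceding one by replacing one element.

Suppose, for a contradiction, that no member of $\mathcal F$ is full. Then no member of $\mathcal G$ is exceptional. Carathéodory's theorem gives a full set, and (F1) gives one containing $*$. Thus $\mathcal G\ne\emptyset$.

*Step 3 (an infinite walk confined to $d+1$ blocks).* Choose $J_0\in\mathcal G$. Let $\epsilon_k=0$ for even $k$ and $\epsilon_k=1$ for odd $k$. Given $J_k\in\mathcal G$, put

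$$
y_k=\epsilon_k-s(J_k),\qquad I_k=J_k\cup\{y_k\}.
$$

Since $J_k$ is not exceptional, $y_k\notin J_k$. So $I_k\in\mathcal F_0$, and $I_k$ is not full.

Use (F1) to insert $y_k$ into $J_k\cup\{*\}$. The element removed cannot be $*$. We obtain $J_{k+1}\in\mathcal G$ with

$$
J_{k+1}\ne J_k,\qquad I_k=J_k\cup J_{k+1}.
$$

This defines an infinite sequence. No $I_k$ contains a marker, because no member of $\mathcal G$ does.

The element of $I_k\setminus J_{k+1}$ is $\epsilon_k-s(J_{k+1})$, and that of $I_{k+1}\setminus J_{k+1}$ is $\epsilon_{k+1}-s(J_{k+1})$. Hence

$$
I_{k+1}\text{ is obtained from }I_k\text{ by adding }(-1)^k\text{ to the element outside }J_{k+1}. \tag{12}
$$

The moved element stays in its block. The elements of $I_0$ are at pairwise cyclic distances greater than $\ell$, so they lie in distinct blocks $B_0,\dots,B_d$. By induction, every $I_k$ has exactly one element in each of these blocks.

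*Step 4 (no element can reverse direction).* Let $J\in\mathcal G$ be contained in $B_0\cup\dots\cup B_d$. It is not exceptional, so it has at most one element in each block. It therefore misses exactly one of these blocks, say $B_{\gamma(J)}$.

Order $J\cup\{*\}$ by placing the element of $B_i$ in position $i$ and placing $*$ in position $\gamma(J)$. Let $\sigma(J)$ be the resulting sign. We claim that

$$
\gamma(J)=\gamma(J')\quad\Longrightarrow\quad\sigma(J)=\sigma(J'). \tag{13}
$$

Indeed, every member of the chain in (F3) misses the same block and has one element in each of the other $d$ blocks. Consecutive ordered sets thus differ in exactly one position, and (F2) proves (13).

On the other hand,

$$
\sigma(J_{k+1})=-\sigma(J_k). \tag{14}
$$

To see this, note that $\gamma(J_k)\ne\gamma(J_{k+1})$ and $y_k\in B_{\gamma(J_k)}$. In the ordered set for $J_k$, replace the entry in position $\gamma(J_{k+1})$ by $y_k$. This gives an ordering of $J_{k+1}\cup\{*\}$ with the same sign, by (F2). Transposing $y_k$ and $*$ then gives the prescribed ordering and reverses the sign.

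By (13) and (14), the equality $\gamma(J_{k+1})=\gamma(J_{k'+1})$ forces $k$ and $k'$ to have the same parity. By (12), all moves within a given block therefore have the same direction. Each block permits fewer than $\ell$ such moves, whereas the walk is infinite.

This contradiction shows that $\mathcal F$ has a full member. Hence (1) holds, and the proof is complete. ∎

## 6. Appendix

Assume (11). For a full set $I$, write $\sum_{i\in I}t_iv_i=0$ with $t_i\ge0$ and $\sum t_i=1$. Every $t_i$ is positive, since any $d$ of the vectors are independent.

- *Proof of* (F1). Write $-v_y=\sum_{i\in I}s_iv_i$, and put $h=\min_i s_i/t_i$. Then
$$v_y+\sum_{i\in I}(s_i-ht_i)v_i=0.$$
The coefficients are nonnegative, and one of those indexed by $I$ vanishes. Remove that index.

- *Proof of* (F2). We have $(1,0)=\sum_{i\in I}t_i(1,v_i)$. Replacing the column $(1,v_i)$ by $(1,0)$ therefore multiplies the determinant by $t_i>0$. The new determinant is nonzero by (11), and it depends only on the other $d$ columns and their positions.

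- *Proof of* (F3). Consider the polyhedron
$$\Big\{t\in\mathbb R_+^{J\cup J'}:\ \sum_jt_jv_j=-v_*\Big\}.$$
By (11), each of its points has at least $d$ positive coordinates. Its feasible bases are thus nondegenerate, and they are exactly the members of $\mathcal G$ contained in $J\cup J'$. The function $\sum_{j\notin J'}t_j$ is minimized only at the vertex with basis $J'$. The simplex method for this function, started at $J$, gives the required chain.
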